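# Optimal Quantum Mixedness Testing Needs Θ(d) Ebits at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a $d$-dimensional state is maximally mixed or $\epsilon$-far from it takes $\Theta(d/\epsilon^2)$ copies. Bubeck, Chen and Li proved that this rate is unattainable without entanglement, and the unentangled rate is now known to be $\Theta(d^{3/2}/\epsilon^2)$. We ask how much entanglement the optimal rate requires. Each copy is held by a separate party, classical communication is unlimited, and the parties share an arbitrary state. Entanglement is measured by the least entropy of that state in a product basis, so a Bell pair or a GHZ state counts as one ebit.

For large $d$ and $\epsilon$ below an absolute constant, we prove that every tester using $O(d/\epsilon^2)$ copies needs $\Omega(\min\{d,\sqrt d/(\epsilon\log^{3/2}d)\})$ ebits. We also show that $O(d)$ ebits suffice. The cost is therefore $\Theta(d)$ when $\epsilon\le(d\log^3d)^{-1/2}$. For constant $\epsilon$ we place it between $d^{1/2}$ and $d^{2/3}$, up to logarithms. The lower bound is proved by continuing the hard instance analytically in the dimension of its purifying system.

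## 1 Introduction

In *quantum mixedness testing* we receive $N$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$. We must accept if $\rho=\rho_{\rm mm}:=I/d$ and reject if $\|\rho-\rho_{\rm mm}\|_1\ge\epsilon$, in each case with probability at least $2/3$. This is the basic case of quantum state certification, and its copy complexity is $\Theta(d/\epsilon^2)$ [OW15, BOW19].

Bubeck, Chen and Li [BCL20] showed that measuring the copies one at a time, even adaptively, raises the complexity to $\Omega(d^{4/3}/\epsilon^2)$. Chen, Huang, Li and Liu [CHLL22] sharpened this to the optimal $\Omega(d^{3/2}/\epsilon^2)$. The exponent is thus settled. As statements about entanglement, however, these theorems say only that the required amount is not zero. They leave open that a single GHZ state, shared among the measuring devices, restores the optimal rate.

To quantify the requirement, we give each copy to a different party. The parties share a state $\Phi$ independent of $\rho$ and use any number of rounds of local operations and classical communication (LOCC). For pure $\Phi$, its *entanglement* $E$ is the least Shannon entropy, in bits, of the outcome when every party measures in a fixed orthonormal basis [Bra03]. For mixed $\Phi$ we take the convex roof.

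For two parties this is the entanglement of formation. In general $E$ is at most the sum of the parties' local entropies, and $k$ GHZ states have $E\le k$. Any two parties can extract a Bell pair from a GHZ state. Hence a protocol that sends $k$ qubits in total, between adaptively chosen parties, can also be run with $E\le k$.

Our main result is a tradeoff between $E$ and $N$.

**Theorem 1.1.** *There are absolute constants $d_0,\epsilon_0>0$ such that the following holds for $d\ge d_0$ and $0<\epsilon\le\epsilon_0$. Any mixedness tester that uses LOCC, or any separable measurement, together with a shared state of entanglement $E$ needs*
$$N=\Omega\left(\min\left\{\frac{d^{3/2}}{\epsilon^2\sqrt{E+1}},\ \frac{d^2}{\epsilon^4(E+1)^2\log^3d}\right\}\right).$$

At $E=0$ this recovers the bound of [CHLL22]. It also shows that the bound of [BCL20] survives $d^{1/3}/\log^{3/2}d$ ebits. We complement it with two testers.

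**Theorem 1.2.** *For $d\ge2$ and $0<\epsilon\le1$, mixedness can be tested by LOCC with*

1. *$O(d^2/(k\epsilon^2))$ copies and $O(k)$ GHZ states, for any $1\le k\le d$;*
2. *$O(d/\epsilon^2)$ copies and $O((d/\epsilon^2)^{2/3}\log^2(d/\epsilon))$ GHZ states.*

Substituting $N=O(d/\epsilon^2)$ and $k=d$ gives the following.

**Corollary 1.3.** *Fix a sufficiently large constant $C$. For large $d$ and $\epsilon\le\epsilon_0$, the least entanglement $E^*$ of a tester with at most $Cd/\epsilon^2$ copies satisfies*
$$\Omega\left(\min\left\{d,\frac{\sqrt d}{\epsilon\log^{3/2}d}\right\}\right)\le E^*\le O\left(\min\left\{d,\Big(\frac d{\epsilon^2}\Big)^{2/3}\log^2\frac d\epsilon\right\}\right).$$
*In particular, $E^*=\Theta(d)$ whenever $\epsilon\le(d\log^3d)^{-1/2}$.*

So the cost is exponential in the number of qubits of $\rho$, yet it stays bounded as $\epsilon\to0$. The upper bounds count an $N$-party GHZ state as one ebit and are not bounds on a number of Bell pairs. We do not determine $E^*$ for larger $\epsilon$, nor the exact copy complexity for $1\ll E\ll d$.

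### 1.1 Overview of our techniques

**From small bias to low degree.** A state with $E$ ebits is close to a superposition of $2^{O(E)}$ product states. The usual way to remove it is to lose a factor $2^{O(E)}$ in the bias. Here unentangled testers already have inverse-polynomial bias, so this cannot give more than $E=\Omega(\log d)$. We need a quantity that is exponentially small. We place the hard instance in a one-parameter family, and use the error of approximating the acceptance probability by a polynomial of degree $O(E+1)$.

**Negative dimensions.** Our instance is the marginal of a random pure state on $\mathbb C^d\otimes\mathbb C^r$, and the parameter is $w=1/r$. The null hypothesis $w=0$ is an endpoint, where bounded polynomials can be steep. We move it to the interior by using $w=-1/r$, the marginal of the antisymmetric subspace. This state is outside the promise, but the tester must still accept it with probability in $[0,1]$.

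**Concentration without martingales.** A separable measurement has no time order, so the chain rule of [BCL20] and the martingales of [CHLL22] are unavailable. Only multilinear moments of the outcomes are known. We obtain tail bounds by dominating bad events with nonnegative multilinear functions.

**Testing with few GHZ states.** Both testers estimate an average of many observables in superposition. A walk on the labels of the observables replaces the expensive reflection about their uniform superposition.

### 1.2 Related work

Testing with limited entanglement has mostly been studied by bounding the number $t$ of copies measured together [CCHL21]. Wadhwa and Chen [WC26] show that, for nonadaptive measurements at high precision, the optimal rate is reached at $t=\Theta(d^2)$. Their model does not cover ours, since one GHZ state can couple all $N$ copies.

The closest model is that of Chen, Doosti, Sweke and Wadhwa [CDSW26], where each party holds one copy and sends one short message to a referee. They determine the public-coin copy complexity of certification without shared entanglement or interaction. For other tasks, lower bounds are known against separable measurements [ALL22], PPT measurements [Har23, AB26], and two parties with limited quantum communication [AS24].

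Several ideas are borrowed. Truncating an acceptance probability to a polynomial, at a cost exponential in the communication, follows Razborov [Raz03]. Interpolating in an inverse dimension, with a duality supplying negative values, appears in [CGV24]. Lemma 4.2 is modeled on Pisier's inequality for $p$-orthogonal sums [Pis00]. The testers adapt the effective spectral gap lemma [LMR+11], the use of expanders in [AHL+14], Ambainis's subset walk [Amb07], and the statistic of [BOW19].

### 1.3 Miscellaneous Notation

We write $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_p$ for the operator, Hilbert–Schmidt and Schatten norms. The letters $c,C$ denote positive absolute constants that may change between uses. For $\pi\in S_N$, the operator $V_\pi$ permutes tensor factors, and $|\pi|$ is $N$ minus the number of cycles.

Throughout, $\xi_1,\xi_2,\dots$ are independent copies of $\xi=2e^{i\alpha}$, where $\alpha$ has density $(1+\cos\alpha)/2\pi$ on $[0,2\pi]$. Thus
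$$\mathbb E\xi=1,\qquad \mathbb E\xi^m=0\quad(m\ge2).\tag{1}$$

**Roadmap.** Section 2 gives the polynomial inequality behind the lower bound, and Section 3 sets up the model and instance. Section 4 proves Theorem 1.1 from three estimates, which are established in Sections 5 and 6. Appendix A proves Theorem 1.2. Appendix B states the cited facts.

## 2 Lower Bound Strategy

We will approximate the acceptance probability by a polynomial that is bounded on a fine grid. Such a polynomial varies slowly near the origin.

**Lemma 2.1.** *Let $K\ge10$ be an integer, and let $f$ be a real polynomial of degree at most $4K$ with $|f|\le2e^{2K}$ on $[-1,1]$. Let $\Gamma\subset[-1,1]$ contain, for every $x\in[-1,1]$, a point $x'$ with $|x'|\le|x|$ and $|x-x'|\le1/(50K)$. If $|f|\le1.02$ on $\Gamma$, then $|f(x)-f(0)|\le60K|x|$ for all $x\in\Gamma$.*

*Proof.* Let $q(x)=f(x)(1-x^2)^{8K}$, which has degree at most $20K$, and let $M=\max_{[-1,1]}|q|$. For $1/2\le|x|\le1$ we have $|q(x)|\le2e^{2K}(3/4)^{8K}\le1$. For $|x|\le1/2$, Bernstein's inequality gives
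$$|q'(x)|\le\frac{20KM}{\sqrt{1-x^2}}\le24KM.$$
Comparing with a nearby point of $\Gamma$ yields $M\le1.02+0.48M$, so $M\le2$.

If $x\in\Gamma$ and $|x|\le1/2$, then $|q(x)-q(0)|\le48K|x|$ and $|f(x)-q(x)|\le9Kx^2$, which proves the claim. For $|x|>1/2$ it is immediate, since $0\in\Gamma$. ∎

## 3 Assisted Measurements and Lower Bound Instance

### 3.1 Testing with Shared Entanglement

**Definition 3.1.** A *tester* consists of a state $\Phi$ on finite-dimensional registers, one per party, and a POVM $\{\Pi,I-\Pi\}$ on the copies and registers. Both POVM elements must be sums of tensor products, across the parties, of positive semidefinite operators. The tester accepts an $N$-copy state $\sigma$ with probability $\operatorname{Tr}\Pi(\sigma\otimes\Phi)$.

Every LOCC protocol has this form. A referee holding no copy can be merged with party 1.

**Lemma 3.2.** *Suppose a tester of entanglement $E$ has $\operatorname{Tr}\Pi((\sigma-\sigma')\otimes\Phi)\ge0.3$ for two states $\sigma,\sigma'$. Let $K=\lceil10^4(E+1)\rceil$. Then there is a vector $|\phi\rangle=\sum_zc_z|z\rangle$ of norm at most one, where the $|z\rangle$ are unit product vectors, such that*
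$$\Big(\sum_z|c_z|\Big)^2\le2^K,\qquad \operatorname{Tr}\Pi\big((\sigma-\sigma')\otimes|\phi\rangle\langle\phi|\big)\ge\tfrac14.$$

*Proof.* Write $\Phi$ as a mixture of pure states, each expanded in a product basis, with average entropy at most $E+1$. Delete all amplitudes with $|c_z|^2<2^{-K}$. At most $2^K$ terms remain in each state, which gives the first bound.

By Markov's inequality the average deleted mass is at most $10^{-4}$. The average norm of the deleted part is then at most $0.01$, so each acceptance probability changes by at most $0.02$. Some truncated state therefore retains a gap of $1/4$. ∎

**Definition 3.3.** A *transcript* is a unit product vector $\psi=\psi_1\otimes\cdots\otimes\psi_N$, with each $\psi_i\in\mathbb C^d$ a unit vector. A *transcript distribution* is a finitely supported law satisfying $\mathbb E|\psi\rangle\langle\psi|=\rho_{\rm mm}^{\otimes N}$. The key quantities of a transcript are
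$$T=\sum_i|\psi_i\rangle\langle\psi_i|,\qquad S=T-\frac NdI,\qquad Q=\frac{\|S\|_{HS}^2-N}2.$$

Note that $\|T\|\ge N/d$ and $|Q|\le N^2$.

### 3.2 Lower Bound Instance

**Construction 3.4.** For complex $w$ away from the poles, and transcripts $\psi,\psi'$, set
$$\sigma_w=\frac{\sum_{\pi\in S_N}w^{|\pi|}V_\pi}{\prod_{j=0}^{N-1}(d+jw)},\qquad L_w(\psi',\psi)=d^N\langle\psi'|\sigma_w|\psi\rangle,\qquad L_w(\psi)=L_w(\psi,\psi).$$
Call $w$ *admissible* if $w=0$, or $w=1/r$ for an integer $r\ge1$, or $w=-1/r$ for an integer $r\ge N/d$.

The denominator is the trace of the numerator. Hence $\mathbb EL_w(\psi)=1$ under every transcript distribution.

For admissible $w$, the operator $\sigma_w$ is a state. Indeed, $\sigma_0=\rho_{\rm mm}^{\otimes N}$. Tracing $(\mathbb C^r)^{\otimes N}$ out of the symmetric or antisymmetric projector on $(\mathbb C^d\otimes\mathbb C^r)^{\otimes N}$ gives $\frac{r^N}{N!}\sum_\pi(\pm1/r)^{|\pi|}V_\pi$, and the antisymmetric projector is nonzero when $rd\ge N$.

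The symmetric case also shows that $\sigma_{1/r}=\mathbb E\rho^{\otimes N}$, where $\rho$ is the marginal of a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^r$.

**Lemma 3.5.** *For $r\ge d\ge d_0$, this random state satisfies $\|\rho-\rho_{\rm mm}\|_1\ge c\sqrt{d/r}$ with probability at least $0.99$.*

*Proof.* Write $\rho=W/\operatorname{Tr}W$, where $W=GG^\dagger$ and $G$ is a $d\times r$ standard complex Gaussian matrix. Let $\Delta=W-(\operatorname{Tr}W)I/d$. The sum $\sum_{a\ne b}|W_{ab}|^2$ has mean $rd(d-1)$ and variance $O(d^2r^2+d^3r)$. By Chebyshev's inequality and Fact B.3, with probability $1-O(d^{-2})$,
$$\|\Delta\|_{HS}^2\ge rd^2/2,\qquad\|\Delta\|\le C\sqrt{rd},\qquad\operatorname{Tr}W\le2rd.$$
Now use $\|\Delta\|_1\ge\|\Delta\|_{HS}^2/\|\Delta\|$. ∎

## 4 Proof of the Lower Bound

We need three estimates, whose proofs are deferred. The first bounds the likelihood ratio by roughly $|e^{wQ}|$. It also covers the off-diagonal terms created by the shared state.

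**Theorem 4.1.** *There are absolute constants $0<c_0<1$ and $C_0$ with the following property. If $\|T(\psi)\|,\|T(\psi')\|\le B$ and $w\in\mathbb C$ satisfies $|w|\le c_0/B$, then, with $Q=Q(\psi)$,*
$$|L_w(\psi',\psi)|\le2\exp\big(\operatorname{Re}(w)Q+C_0|w|^2B(N+|Q|)\big).$$

The other two hold for every transcript distribution, with absolute constants $C_1,C_2\ge1$.

**Lemma 4.2.** *For $\Lambda\ge\log d$, we have $\Pr[\|T\|>C_1(N/d+\Lambda\log^2d)]\le e^{-\Lambda}$.*

**Lemma 4.3.** *Let $B\ge N/d$ and $t_n=C_2(\sqrt{nNB}+nB)$. For every integer $1\le n\le B$ and every $t\ge t_n$,*
$$\Pr[\|T\|\le B,\ t\le|Q|\le2t]\le e^{-n}.$$

*Proof of Theorem 1.1.* Let $w_*=1/\lfloor cd/\epsilon^2\rfloor$, with $c$ and then $\epsilon_0$ small. By Lemma 3.5, a tester separates $\sigma_0$ from $\sigma_{w_*}$ with gap at least $0.3$. Take $K$ and $\phi$ from Lemma 3.2, and put
$$u(w)=\operatorname{Tr}\Pi(\sigma_w\otimes|\phi\rangle\langle\phi|).$$
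Then $u(0)-u(w_*)\ge1/4$, and $u(w)\in[0,1]$ for admissible $w$. For a large constant $C_3$ and a small constant $c_1$, set
$$\Lambda=\lceil C_3K\log(Nd)\rceil,\qquad B=C_1\Big(\frac Nd+\Lambda\log^2d\Big),\qquad R=c_1\sqrt{\frac K{NB}}.$$
We will prove
$$KNB=\Omega(d^2/\epsilon^4).\tag{2}$$
If $KB>N$, this follows from the unrestricted bound $N=\Omega(d/\epsilon^2)$ [OW15]. So assume $KB\le N$. Then $R\le c_1/B$, and $\sigma_w$ has no poles in $|w|\le R$. Note also that $B\ge\Lambda\ge K$.

**Step 1: expanding in transcripts.** Refine the POVM into rank-one elements $|A_x\rangle\langle A_x|$, with each $A_x$ a product vector across the parties. Let $\mathcal A$ be the set of accepting outcomes. Write
$$(I\otimes\langle z|)|A_x\rangle=\sqrt{d^Np_z(x)}\,|\psi^{x,z}\rangle,$$
where $\psi^{x,z}$ is a transcript. For each $z$, completeness of the POVM makes $\psi^{x,z}$ with $x\sim p_z$ a transcript distribution. Moreover,
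$$u(w)=\sum_{z,z'}c_z\bar c_{z'}\sum_{x\in\mathcal A}\sqrt{p_z(x)p_{z'}(x)}\;L_w(\psi^{x,z},\psi^{x,z'}).\tag{3}$$

**Step 2: good transcripts.** Call $\psi$ *good* if $\|T\|\le B$ and $|Q|\le t_\Lambda$, and *bad* otherwise. Fix any transcript distribution. Apply Lemma 4.2, and apply Lemma 4.3 with $n=\Lambda$ on dyadic intervals up to $N^2$. This gives
$$\Pr[\text{bad}]\le(2+2\log_2N)e^{-\Lambda}\le e^{-\Lambda/2}.$$

For good $\psi,\psi'$ and $|w|\le R$, Theorem 4.1 gives
$$|L_w(\psi',\psi)|\le h(\psi):=2\exp\big(\tfrac32R|Q|+K/4\big).$$
For small $c_1$ we have $3Rt_{n+1}\le(n+1+K)/2$. Also $t_0=0$, and $t_{n+1}\le2t_n$ for $n\ge1$. Summing Lemma 4.3 over the ranges $t_n\le|Q|\le t_{n+1}$ with $n<\Lambda$ gives
$$\mathbb E[h^2;\text{good}]\le4e^K\sum_{n\ge0}e^{(n+1)/2-n}\le25e^K.\tag{4}$$

Let $v(w)$ be the part of (3) in which both transcripts are good. By Cauchy–Schwarz and (4),
$$|v(w)|\le2^K\cdot5e^{K/2}\le e^{2K}\qquad(|w|\le R).\tag{5}$$

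**Step 3: bad transcripts.** The function
$$g(w)=\mathbb E[L_w(\psi);\text{bad}]=1-\mathbb E[L_w(\psi);\text{good}]$$
is holomorphic on $|w|\le R$, and there $|g|\le6e^{K/2}$ by (4). On the smaller disc $|w|\le R/N^2$, every transcript satisfies
$$|L_w(\psi)|\le\prod_{j<N}\frac{1+j|w|}{1-j|w|/d}\le3,$$
so $|g|\le3e^{-\Lambda/2}$. Hadamard's three-circles theorem now gives, for $|w|\le R/2$ and large $C_3$,
$$|g(w)|\le6\exp\Big(\frac K2-\frac{\Lambda\log2}{4\log N}\Big)\le e^{-2K}.$$

For admissible $w$, positivity of $\sigma_w$ implies $|L_w(\psi',\psi)|^2\le L_w(\psi')L_w(\psi)$. Apply Cauchy–Schwarz to the terms of (3) that contain a bad transcript. We obtain
$$|u(w)-v(w)|\le2^K\cdot2e^{-K}\le0.01\qquad(w\text{ admissible},\ |w|\le R/2).\tag{6}$$

**Step 4: the polynomial.** By (5) and Cauchy's estimates, the degree-$4K$ Taylor polynomial of $v$ approximates $v$ within $e^{2K}2^{-4K}\le0.01$ on $|w|\le R/2$. For real $x$, let $f(x)$ be its real part at $w=Rx/2$. Let $\Gamma$ be the set of $x\in[-1,1]$ for which $Rx/2$ is admissible. By (6), $|f(x)-u(Rx/2)|\le0.02$ on $\Gamma$.

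Every $\pm1/r$ with integer $r\ge2/R$ is admissible, because $2/R\ge N/d$. Rounding $w$ toward zero to such a point moves it by at most $w^2$. This moves $x$ by at most $R/2\le1/(50K)$, so Lemma 2.1 applies.

If $w_*\le R/2$, it gives $0.21\le120Kw_*/R$. In either case $w_*\ge R/(600K)$, which is (2).

**Step 5: simplifying.** We claim that
$$\frac{KN^2}d+K^2N\log^3d=\Omega(d^2/\epsilon^4).$$
If $K>d$, this follows from [OW15]. If $N\le d^3$, it is (2) with $\log(Nd)=O(\log d)$. In the remaining case, $K\log(Nd)\log^2d=O(N/d)$, and it again follows from (2). One of the two terms is therefore $\Omega(d^2/\epsilon^4)$, which proves the theorem. ∎

## 5 The Likelihood Ratio at a Complex Parameter

*Proof of Theorem 4.1.* We may assume $w\ne0$. After changing phases, we may also assume $\tau_i:=\langle\psi_i'|\psi_i\rangle\in[0,1]$. Put $M_i=|\psi_i\rangle\langle\psi_i'|$ and $\delta=\sum_i(1-\tau_i)$.

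**Step 1: a generating function.** Decomposing permutations into cycles shows that $\sum_\pi w^{|\pi|}\langle\psi'|V_\pi|\psi\rangle$ is the coefficient of $y_1\cdots y_N$ in
$$\exp\Big(\sum_{m\ge1}\frac{w^{m-1}}m\operatorname{Tr}\Big[\Big(\sum_iy_iM_i\Big)^m\Big]\Big)=\det\Big(I-w\sum_iy_iM_i\Big)^{-1/w}.$$
This is a form of MacMahon's master theorem. Define
$$\beta=1+\frac{wN}d,\qquad X(y)=\sum_iy_iM_i-\frac NdI,\qquad\varphi(X)=\sum_{m\ge2}\frac{w^{m-1}}m\operatorname{Tr}X^m.$$
Then $I-(w/\beta)\sum_iy_iM_i=(I-wX(y))/\beta$ and $\operatorname{Tr}X(y)=\sum_i\tau_iy_i-N$. Substituting $y/\beta$ for $y$ therefore gives
$$L_w(\psi',\psi)=\kappa\prod_i(\tau_i+\partial_{y_i})\,e^{\varphi(X(y))}\Big|_{y=0},\qquad\kappa=\frac{\beta^{N+d/w}e^{-N}}{\prod_{j<N}(1+jw/d)}.$$
Here
$$\log\kappa=\int_0^N\log(1+xw/d)\,dx-\sum_{j<N}\log(1+jw/d).$$
This has modulus at most $2N|w|/d\le2c_0$, so $|\kappa|\le2$.

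If all $|y_i|\le4$, then $\|\sum_iy_iM_i\|\le4\sqrt{\|T(\psi)\|\,\|T(\psi')\|}$, and so $\|X(y)\|\le5B$. For small $c_0$, the series $\varphi$ converges on a neighborhood of this polydisc. On the polydisc it satisfies
$$\Big|\varphi(X)-\frac w2\operatorname{Tr}X^2\Big|\le4|w|^2B\|X\|_{HS}^2.\tag{7}$$

**Step 2: derivatives as expectations.** Choose $\zeta_i$ and $\chi_i$, independently over $i$, as follows.

- If $\tau_i\ge1/2$, let $\zeta_i=\xi_i/\tau_i$ and $\chi_i=\tau_i$.
- Otherwise, let $\zeta_i$ be uniform on the circle of radius $4$, and let $\chi_i=\tau_i+1/\zeta_i$.

By (1) or Cauchy's formula, $\mathbb E[\chi_ig(\zeta_i)]=\tau_ig(0)+g'(0)$ for $g$ holomorphic near the disc of radius $4$. In both cases $|\zeta_i|\le4$ and $|\chi_i|\le e^{-(1-\tau_i)/4}$. Hence
$$|L_w(\psi',\psi)|\le2e^{-\delta/4}\,\mathbb E\exp\operatorname{Re}\varphi(X(\zeta)).\tag{8}$$

**Step 3: removing $\psi'$.** Write $X(\zeta)=X_0+X_1$, where
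$$X_0=\sum_i\xi_i|\psi_i\rangle\langle\psi_i|-\frac NdI,\qquad X_1=\sum_i|\psi_i\rangle\big(\zeta_i\langle\psi_i'|-\xi_i\langle\psi_i|\big).$$
The $i$-th row vector in parentheses has squared norm $4(\tau_i^{-2}-1)$ if $\tau_i\ge1/2$, and at most $36$ otherwise. Both are at most $72(1-\tau_i)$, so $\|X_1\|_{HS}^2\le72B\delta$. In particular,
$$|w|\,\|X_0\|_{HS}\|X_1\|_{HS}\le\delta/8+144|w|^2B\|X_0\|_{HS}^2.$$
For small $c_0$ we also have $(|w|/2+8|w|^2B)\|X_1\|_{HS}^2\le\delta/8$. Together with (7), these give
$$\operatorname{Re}\varphi(X(\zeta))\le\operatorname{Re}\Big(\frac w2\operatorname{Tr}X_0^2\Big)+152|w|^2B\|X_0\|_{HS}^2+\frac\delta4.\tag{9}$$
The last term cancels the prefactor in (8).

**Step 4: concentration.** Let $a_i=\xi_i-1$. These variables are independent and centered, with $|a_i|\le3$ and $\mathbb Ea_i^2=-1$. Put $q_i=\langle\psi_i|S|\psi_i\rangle$ and $G_{ij}=|\langle\psi_i|\psi_j\rangle|^2$. Since $X_0=S+\sum_ia_i|\psi_i\rangle\langle\psi_i|$,
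$$\tfrac12\operatorname{Tr}X_0^2=Q+\sum_ia_iq_i+\tfrac12(a^{\mathsf T}Ga+N),\qquad\|X_0\|_{HS}^2\le2\|S\|_{HS}^2+2a^\dagger Ga.$$
We have $\sum_iq_i^2\le\operatorname{Tr}(TS^2)\le B\|S\|_{HS}^2$. The entries of $G$ lie in $[0,1]$ and its row sums are at most $B$. Thus $\|G\|\le B$ and $\|G\|_{HS}^2\le NB$.

Write $\sqrt{w/|w|}\,a=x+iy$ with $x,y$ real. Then
$$\operatorname{Re}(w\,a^{\mathsf T}Ga)=|w|(x^{\mathsf T}Gx-y^{\mathsf T}Gy),\qquad a^\dagger Ga=x^{\mathsf T}Gx+y^{\mathsf T}Gy.$$
Also $\mathbb E\,a^{\mathsf T}Ga=-N$ and $\mathbb E\,a^\dagger Ga=3N$.

Insert these expressions into (8) and (9). What remains random in the exponent is one centered linear form and two centered quadratic forms, each with coefficient $O(|w|)$. Hölder's inequality and Fact B.1 give
$$|L_w(\psi',\psi)|\le2\exp\big(\operatorname{Re}(w)Q+C|w|^2B(N+\|S\|_{HS}^2)\big).$$
Finally, $\|S\|_{HS}^2=N+2Q$. ∎

## 6 Tail Bounds for Transcripts

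### 6.1 Proof of Lemma 4.2

Let $p=2\lceil\log d\rceil$ and $Y_i=|\psi_i\rangle\langle\psi_i|-I/d$. By Definition 3.3, $\mathbb E\bigotimes_{i\in J}Y_i=0$ for every nonempty $J\subseteq[N]$. For $U\subseteq[N]$ define
$$t_U=\Big\|\sum_{i\in U}|\psi_i\rangle\langle\psi_i|\Big\|,\qquad P_U=\operatorname{Re}\sum_{\substack{i_1,\dots,i_p\in U\\ \text{distinct}}}\operatorname{Tr}(Y_{i_1}\cdots Y_{i_p}).$$

We first show that every transcript satisfies
$$t_U^p\le4^pP_U+2b_U^p,\qquad b_U:=C'(p^3+|U|/d),\tag{10}$$
for a large constant $C'$. Let $S_U=\sum_{i\in U}Y_i$ and $Z=\sum_{i\in U}(\xi_i-1)Y_i$. By (1), $P_U=\mathbb E_\xi\operatorname{Re}\operatorname{Tr}(S_U+Z)^p$. With $s=\|S_U\|_p$ and $y=\|Z\|_p$, Hölder's inequality for traces gives
$$\operatorname{Re}\operatorname{Tr}(S_U+Z)^p\ge2s^p-(s+y)^p\ge s^p/2-(5py)^p.$$
The last step follows by treating $y\le s/(4p)$ and $y>s/(4p)$ separately.

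Since $Y_i^2\preceq|\psi_i\rangle\langle\psi_i|+I/d^2$, we have $\|\sum_{i\in U}Y_i^2\|\le2t_U$. Apply Fact B.2 to the real and imaginary parts of the coefficients of $Z$, and use $d\le e^{p/2}$. This yields
$$P_U\ge s^p/2-(Cp^3t_U)^{p/2}.$$
If $t_U\ge b_U$, then $s\ge t_U/2$ and $P_U\ge(t_U/4)^p$. Otherwise $P_U\ge-(b_U/4)^p$. Both cases give (10).

Now partition $[N]$ into $U_1,\dots,U_m$ and multiply the inequalities (10). Every nonconstant term on the right is multilinear in distinct $Y_i$, so it has mean zero. By AM–GM,
$$\mathbb E\prod_{j=1}^mt_{U_j}^p\le2^m\Big(C'\Big(p^3+\frac N{md}\Big)\Big)^{pm}.\tag{11}$$

Fix a transcript, and assign each index to a uniformly random part. Let $v$ be a top unit eigenvector of $T$. The numbers $\alpha_i=|\langle v|\psi_i\rangle|^2$ lie in $[0,1]$ and sum to $\|T\|$. Therefore
$$\mathbb E_{\rm partition}\prod_jt_{U_j}\ge m^{-m}\sum_{i_1,\dots,i_m\text{ distinct}}\alpha_{i_1}\cdots\alpha_{i_m}\ge\Big(\frac{(\|T\|-m)_+}m\Big)^m.$$
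Jensen's inequality and (11) imply
$$\mathbb E(\|T\|-m)_+^{pm}\le\big(2C'(mp^3+N/d)\big)^{pm}.$$
Take $m=\lceil\Lambda/p\rceil$ and apply Markov's inequality. ∎

### 6.2 Proof of Lemma 4.3

We show by interpolation that a large $|Q|$ forces a large likelihood ratio at some admissible point.

Let $r=\lfloor t/(10n^2)\rfloor$, which is positive because $t\ge C_2n^2$. Put $\theta=1/(2nr)$, so that $5n/t\le\theta\le10n/t$. For large $C_2$,
$$30\theta\le c_0/B,\qquad C_0(30\theta)^2B(N+2t)\le n.\tag{12}$$
The nodes $w_j=1/(jr)$, for $n<j\le2n$, lie in $[\theta,2\theta]$. Both $w_j$ and $-w_j$ are admissible, since $2\theta\le1/B\le d/N$. The Lagrange weights for evaluating at zero are $\ell_j=\prod_{i\ne j}j/(j-i)$, and
$$\sum_j|\ell_j|\le\frac{(2n)^{n-1}2^{n-1}}{(n-1)!}\le\frac{(4e)^n}4.$$

Fix $\psi$ in the event of the lemma. Let $s$ be the sign of $Q$, and put $F(w)=e^{-w|Q|}L_{sw}(\psi)$. Then $F(0)=1$. Theorem 4.1 and (12) give $|F|\le2e^n$ on $|w|\le30\theta$. By the residue theorem,
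$$\Big|1-\sum_j\ell_jF(w_j)\Big|=\Big|\frac1{2\pi i}\oint_{|w|=30\theta}\frac{F(w)}w\prod_j\frac{w_j}{w_j-w}\,dw\Big|\le2\Big(\frac e{14}\Big)^n<\frac12.$$
Since $w_j|Q|\ge5n$, it follows that
$$\frac12\le e^{-5n}\sum_j|\ell_j|\big(L_{w_j}(\psi)+L_{-w_j}(\psi)\big).$$
By admissibility, the right side is nonnegative for every transcript. Its mean is at most $e^{-5n}(4e)^n/2$. Markov's inequality bounds the probability of the event by $(4e^{-4})^n\le e^{-n}$. ∎

## A Testers Using Few GHZ States

### A.1 Two Tools

**Remote control.** Suppose party 1 holds a $q$-qubit register, and each $U_y$ is a product unitary across the parties. Then $\sum_y|y\rangle\langle y|\otimes U_y$ costs $q$ GHZ states, by the following standard protocol. Party 1 measures and announces the parity of each control qubit with its share of a GHZ state. After bit flips, everyone holds a coherent copy of $y$ and applies their factor of $U_y$. The GHZ qubits are then measured in the Hadamard basis, and party 1 corrects the signs.

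**Detecting a nonzero average.** Let $|u\rangle$ be a unit vector in a label space. Let $D$ be a linear map on that space, possibly into a larger one, with $Du=0$ and $\|Dv\|\ge\lambda\|v\|$ for $v\perp u$. Let $F$ be Hermitian on the labels and copies, and let $\chi$ purify the copies. Define
$$A=\langle u|F|u\rangle,\qquad\mu=\langle\chi|A|\chi\rangle,\qquad s=\|(A-\mu)\chi\|,$$
$$H=\begin{pmatrix}F&D^\dagger\\D&0\end{pmatrix},\qquad\eta=\begin{pmatrix}u\otimes\chi\\0\end{pmatrix}.$$

**Lemma A.1.** *Assume $\mu\ge0$ and $\|F(u\otimes\chi)\|\le\lambda(1+\mu)/100$. Let $0<\gamma\le1$, and let $t$ be uniform on $[0,1/\gamma]$.*

1. *If $\mu=0$ and $s\le\gamma/20$, then $\mathbb E_t\langle\eta|\cos(tH)|\eta\rangle\ge0.8$.*
2. *If $\mu\ge100\gamma$ and $s\le\mu/50$, then $\mathbb E_t\langle\eta|\cos(tH)|\eta\rangle\le0.4$.*

*Proof.* Choose $y$ such that $D^\dagger y$ is the part of $F(u\otimes\chi)$ whose label is orthogonal to $u$. We can take $\|y\|\le(1+\mu)/100$. The vector $\eta'=(u\otimes\chi,-y)$ satisfies $H\eta'=(u\otimes A\chi,0)$, so $\|H\eta'-\mu\eta\|=s$.

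In the first case, the component of $\eta$ on $|H|>\gamma$ has norm at most $\|y\|+s/\gamma\le0.1$. In the second case, its component on $|H|\le3\gamma$ has norm at most $(3\gamma\|\eta'\|+s)/\mu\le0.1$.

Finally, $\mathbb E_t\cos(tx)=\sin(x/\gamma)/(x/\gamma)$. This is at least $0.84$ for $|x|\le\gamma$, and at most $1/3$ for $|x|\ge3\gamma$. ∎

A constant number of Hadamard tests on fresh copies therefore separates the two cases. It suffices to prepare $\eta$ and implement controlled $e^{itH}$ to small constant error.

### A.2 Proof of Theorem 1.2, Part 1

**Reductions.** Fact B.5 suffices if $k\le\sqrt d$ or $d$ is bounded, so assume otherwise. We may also assume $d$ is a power of two. To arrange this, embed into dimension $d'<2d$, and with probability $1-d/d'$ replace each copy by the maximally mixed state on the added dimensions. This preserves the null hypothesis and at most halves the distance.

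Let $n=\lceil C_4d^2/(k\epsilon^2)\rceil$ and $v=d\|\rho-\rho_{\rm mm}\|_{HS}^2$. Far states have $v\ge\epsilon^2$. By Fact B.5, an unentangled test on $O(n)$ copies rejects states with $v>d^{3/2}/n$. So assume $v\le d^{3/2}/n$.

Conjugate all copies by one Haar-random unitary. For a nonidentity Pauli matrix $P$, write $\rho_P=\operatorname{Tr}(\rho P)$, so that $\sum_P\rho_P^2=v$. As a function of the unitary, $\rho_P$ is centered and $2\sqrt{v/d}$-Lipschitz. By Fact B.4, all $|\rho_P|$ are at most $n^{-1/2}$, except with probability $2d^2e^{-c\sqrt d}$. Fix such a unitary.

**The observable.** Let $\theta=n^{-1/2}$. Define $S_P=\sin(\theta\sum_{i=1}^nP^{(i)})$ on $n$ copies, and set $S_I=0$. Take $u$ uniform over the $d^2$ Pauli labels, and on $2n$ copies put
$$F=\sum_P|P\rangle\langle P|\otimes S_P\otimes S_P.$$

The mean of $S_P$ is $s_P=\operatorname{Im}(\cos\theta+i\rho_P\sin\theta)^n$. This power has modulus at least $1/2$, and its argument is within ten percent of $\sqrt n\rho_P$. Hence $|s_P|\ge\sqrt n|\rho_P|/4$. For far states,
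$$\mu=\frac1{d^2}\sum_Ps_P^2\ge\frac{nv}{16d^2}\ge\frac{C_4\max(1,v)}{16k}.$$

Let $\Sigma_{PP'}=\operatorname{Tr}(\rho^{\otimes n}S_PS_{P'})-s_Ps_{P'}$. Expand the sines into exponentials, and use $|a^n-b^n|\le n|a-b|$ on the unit disc. This gives
$$|\Sigma_{PP'}|\le|\operatorname{Tr}(\rho PP')-\rho_P\rho_{P'}|.$$
Thus $\|\Sigma\|_{HS}\le d\sqrt{1+v}+v$. Since $v\le d$ and $k\le d$, the quantity $\kappa=\|\Sigma\|_{HS}/d^2$ is at most $2\sqrt{1+v}/k$. Moreover,
$$s^2=d^{-4}\sum_{P,P'}\big(2s_Ps_{P'}\Sigma_{PP'}+\Sigma_{PP'}^2\big)\le2\mu\kappa+\kappa^2.$$

Under the null hypothesis, $\mu=0$ and $s\le2/k$. With $\gamma=40/k$ and large $C_4$, the two hypotheses fall into the two cases of Lemma A.1.

**Implementation.** Identify the labels with $\mathbb Z_d^2$, and let $G$ be the expander walk of Fact B.6. Since $\|F\|\le1$, we may take $D=C(I-G)$.

Every party stores the label, as $|P\rangle\otimes\cdots\otimes|P\rangle$. Then $u$ consists of $2\log_2d$ GHZ states. A permutation of the labels is a product unitary. Expanding the sines writes $F$ as a combination of four product unitaries, because each party can apply $e^{\pm i\theta P}$ controlled on its own label. Party 1 holds the qubit indexing the blocks of $H$.

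Thus $H$ is a combination of $O(1)$ product unitaries with bounded coefficients, each preserving the encoding. By remote control, a controlled block encoding of $H/O(1)$ costs $O(1)$ GHZ states. By Fact B.7, the total cost is $O(1/\gamma+\log d)=O(k)$. ∎

### A.3 Proof of Theorem 1.2, Part 2

**The observable.** Let $n=\lceil C_5d/\epsilon^2\rceil$, $m=\lceil n^{2/3}\rceil$ and $x=\|\rho-\rho_{\rm mm}\|_{HS}^2$. For $J\subseteq[n]$, let $O_J$ be the average of $\mathrm{SWAP}_{ij}-I/d$ over pairs in $J$. Its mean is $x$. Swaps on disjoint pairs are uncorrelated, and two swaps sharing one index have covariance $\operatorname{Tr}\rho^3-(\operatorname{Tr}\rho^2)^2\le x$. So the variance of $O_J$ is $O(|J|^{-2}+x/|J|)$.

Take $u$ uniform over the $m$-subsets, and put $F=m\sum_J|J\rangle\langle J|\otimes O_J$. Then $A=mO_{[n]}$, and
$$\mu=mx,\qquad s=O\big(m/n+m\sqrt{x/n}\big),\qquad\|F(u\otimes\chi)\|=O(1+\mu).$$
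Far states have $x\ge C_5/n$. With $\gamma=Cm/n$ and large $C_5$, the hypotheses again fall into the two cases of Lemma A.1.

Let $V$ map $|J\rangle$ to the uniform superposition of $|J,i,j\rangle$ with $i\in J$ and $j\notin J$. Let $W|J,i,j\rangle=|J-i+j,j,i\rangle$, and take $D=C\sqrt m\,(I-W)V$. Then $D^\dagger D=2C^2m(I-G)$, where $G$ is the Johnson walk. By Fact B.6, $\lambda$ can be made any desired constant.

**Implementation.** Party 1 holds the labels and $n$ blank $d$-dimensional slots. An *indexed swap* exchanges copy $i$ with slot $i$, controlled on a register containing $i$. It is a product of local gates and three controlled-phase gates, all controlled by party 1. It therefore costs $O(\log n)$ GHZ states.

Conjugate $H$ and $\eta$ by the unitary that moves the copies in $J$ into their slots. Preparing $\eta$ now takes $m$ indexed swaps. The operator $F$ becomes local to party 1, $V$ is unchanged, and $W$ takes two indexed swaps.

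Hence the off-diagonal part of $H$, divided by $O(\sqrt m)$, has a block encoding using $O(1)$ indexed swaps. Evolution under the diagonal part is free. By Fact B.7, evolution for time $O(n/m)$ uses $O((n/\sqrt m)\log n)$ indexed swaps. The total is $O(n^{2/3}\log^2n)$ GHZ states. ∎

## B Miscellaneous Technical Facts

In the first two facts, the $x_i$ are independent, real and centered, with $|x_i|\le3$.

**Fact B.1** (Hoeffding; Hanson–Wright [RV13]). For real $q$, $\mathbb Ee^{\langle q,x\rangle}\le e^{C\|q\|^2}$. For real symmetric $G$ and $|\lambda|\le c/\|G\|$,
$$\mathbb E\exp\big(\lambda(x^{\mathsf T}Gx-\mathbb Ex^{\mathsf T}Gx)\big)\le\exp(C\lambda^2\|G\|_{HS}^2).$$

**Fact B.2** (noncommutative Khintchine [LP86], with symmetrization). For Hermitian $d\times d$ matrices $Y_i$ and even $p\ge2$,
$$\mathbb E\Big\|\sum_ix_iY_i\Big\|_p^p\le d\,\Big(Cp\,\Big\|\sum_iY_i^2\Big\|\Big)^{p/2}.$$

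**Fact B.3** ([Ver18, Theorem 4.6.1], applied to the stacked real and imaginary parts). If $G$ is a $d\times r$ standard complex Gaussian matrix with $r\ge d$, then $\|GG^\dagger-rI\|\le C\sqrt{rd}$ with probability at least $1-2e^{-d}$.

**Fact B.4** ([MM13, Corollary 17]). A real function on $U(d)$ that is $L$-Lipschitz in Hilbert–Schmidt norm deviates from its Haar mean by more than $t$ with probability at most $2e^{-cdt^2/L^2}$.

**Fact B.5** ([CLO22]). Unentangled measurements with shared randomness on $O(\sqrt d/\eta^2)$ copies distinguish $\rho=\rho_{\rm mm}$ from $\|\rho-\rho_{\rm mm}\|_{HS}\ge\eta$ with probability $0.99$.

**Fact B.6.** There is a symmetric walk on $\mathbb Z_d^2$ that averages eight permutations and has spectral gap at least an absolute constant [GG81]. The Johnson walk on $m$-subsets of $[n]$ has spectral gap $n/(m(n-m))\ge1/m$.

**Fact B.7.** A block encoding of a matrix is a unitary having that matrix as a corner. Given a controlled block encoding of a Hermitian $H_1/\alpha$ and its inverse, controlled $e^{itH_1}$ can be implemented to any fixed error with $O(1+\alpha t)$ uses [LC19]. If arbitrary controlled evolutions under $H_0$ are also available, controlled $e^{it(H_0+H_1)}$ takes $O((1+\alpha t)\log(2+\alpha t))$ uses [LW18].
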